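# Approaching the Grothendieck constant in polynomial dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Grothendieck constant $K_G$ is the supremum of the quantum violations of bipartite correlation Bell inequalities. The known way of coming within $\varepsilon$ of it uses local dimension $2^{O(1/\varepsilon)}$. Here, we show that dimension $O(\varepsilon^{-7})$ suffices, even in real quantum mechanics, so that $O(\log(1/\varepsilon))$ entangled pairs replace $O(1/\varepsilon)$. The result extends to generalised Grothendieck constants and to dimension witnesses: adding $7\log_2(1/\varepsilon)+O(1)$ qubits to a system of any size gives, up to $\varepsilon$, the same maximal advantage as adding infinitely many. The proof turns an arbitrary inequality into one whose settings are rotations, and requires no knowledge of the extremal instances. Conversely, we show that dimension $d$ never gives more than the finite-order constant $K_G(2d-1)$. For positive semidefinite inequalities, we obtain the exact order of convergence, $\Theta(1/d)$.

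## I. Introduction

Grothendieck's inequality [1] compares the maximum of a real bilinear form over signs with its maximum over unit vectors. The two differ by at most a universal factor $K_G$, which is smaller than $1.783$ [2]. Its value is unknown, although the bounds on both sides have recently been improved [3, 4]. Tsirelson [5] showed that $K_G$ is also the largest factor by which quantum mechanics can violate a correlation Bell inequality.

This raises the question of how large a quantum system must be to approach that factor. Let $K_G(\mathbb C^d)$ be the largest violation in local dimension $d$, and let $K_G(d)$ be the Grothendieck constant of order $d$, in which the vectors lie in $\mathbb R^d$. Acín, Gisin, and Toner [6] established that

$$K_G(2\lfloor\log_2d\rfloor+1)\leqslant K_G(\mathbb C^d)\leqslant K_G(2d^2).\tag{1}$$

Designolle, Vértesi, and Pokutta [7] improved the lower bounds on several finite-order constants; see also [8]. They further read the generalised constants $K_G(d\mapsto2)$ as the advantage of larger quantum systems over real qubits.

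Such readings pass through Tsirelson's construction, which represents $\mathbb R^d$ by anticommuting matrices of size $2^{\lfloor d/2\rfloor}$. Together with $K_G-K_G(d)=O(1/d)$ [9, 10], it gives $K_G-K_G(\mathbb C^d)=O(1/\log d)$, the best estimate we know of. An exponential cost might seem unavoidable. It is necessary for the exact optimum of some inequalities [11], and some inequalities need $\Omega(\varepsilon^{-1/5})$ ebits to reach a fraction $1-\varepsilon$ of their optimum [12].

In this article, we show that the exponential cost disappears once the inequality may be chosen. We prove that

$$K_G-27\,d^{-1/7}\leqslant K_G(\mathbb C^d)\leqslant K_G(2d-1).\tag{2}$$

The lower bound is our main result. It persists when classical strategies are replaced by strategies of bounded rank or of smaller quantum dimension. Table I compares our bounds with earlier ones.

| Quantity | Previously | This article |
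|---|---|---|
| $K_G-K_G(\mathbb C^d)$ | $O(1/\log d)$ | at most $27d^{-1/7}$ |
| Upper bound on $K_G(\mathbb C^d)$ | $K_G(2d^2)$ | $K_G(2d-1)$ |
| Distance to the limit $\pi/2$ for positive semidefinite matrices | $\Omega(d^{-2})$ and $O(1/\log d)$ | $\Theta(1/d)$ |

*Table I. The largest violation in local dimension $d$.*

Section II contains the definitions. We prove the lower bounds in Section III, then the upper bounds and the consequences for nonlocality in Section IV. Section V lists what remains open.

## II. Preliminaries

For a finite real matrix $M$ and nonempty compact sets $\mathcal A,\mathcal B\subset\mathbb R^r$, let

$$\omega(M;\mathcal A,\mathcal B)=\max\Big\{\sum_{x,y}M_{xy}\langle a_x,b_y\rangle\ \Big|\ a_x\in\mathcal A,\ b_y\in\mathcal B\Big\}.$$

With $B^d$ the Euclidean unit ball, we put $\omega_d(M)=\omega(M;B^d,B^d)$. By convexity, unit vectors attain this maximum, so it is the quantity $\mathrm{SDP}_d(M)$ of [7]. It is constant for large $d$, and we call this value $\omega_\infty(M)$. For $\mathbb F\in\{\mathbb R,\mathbb C\}$, we also put

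$$\omega_{\mathbb F^d}(M)=\max\sum_{x,y}M_{xy}\langle\psi|A_x\otimes B_y|\psi\rangle,$$

where $\psi\in\mathbb F^d\otimes\mathbb F^d$ is a unit vector and the observables $A_x,B_y$ are self-adjoint contractions on $\mathbb F^d$. Mixed states and shared randomness do not increase this value.

For any two of these subscripts $\mathsf d$ and $\mathsf n$, define

$$K_G(\mathsf d\mapsto\mathsf n)=\sup_{M\neq0}\frac{\omega_{\mathsf d}(M)}{\omega_{\mathsf n}(M)},\qquad K_G(\mathsf d)=K_G(\mathsf d\mapsto1).$$

An integer thus denotes a rank and a Hilbert space denotes a quantum system. The matrix $M$ is always real. All the values lie between $\omega_1(M)$ and $\omega_\infty(M)$, so all these constants are at most $K_G=K_G(\infty)<2$. We write $K_G^\succeq$ when $M$ is required to be positive semidefinite.

**Rotations.** Let $D\geqslant6$ be even. We use the following standard facts about $SO(D)$ [13, Lectures 19 and 25].

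1. The entries of a Haar-distributed rotation are centred and uncorrelated, with variance $1/D$.
2. The irreducible complex representations $V_\mu$ are indexed by integers $\mu_1\geqslant\dots\geqslant\mu_{D/2-1}\geqslant|\mu_{D/2}|$. We call $k=\sum_i|\mu_i|$ the degree of $\mu$. The space $V_\mu$ embeds in the traceless tensors of $(\mathbb C^D)^{\otimes k}$.
3. The traceless tensors of degree two split into a symmetric and an antisymmetric part. These are irreducible, inequivalent, and of dimension at least $D(D-1)/2$.
4. Let $E_{ij}=e_ie_j^T-e_je_i^T$ and $\partial_{ij}h(W)=\frac{\mathrm d}{\mathrm dt}h(W\mathrm e^{tE_{ij}})|_{t=0}$. The Laplacian $\Delta=\sum_{i<j}\partial_{ij}^2$ multiplies the matrix coefficients of $V_\mu$ by $-\Lambda_\mu$, where $\Lambda_\mu=\sum_i\mu_i(\mu_i+D-2i)$.

Chebyshev's sum inequality gives

$$\Lambda_\mu\geqslant\sum_{i=1}^{D/2}|\mu_i|(D-2i+1)\geqslant\frac{kD}2.\tag{3}$$

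Since $\Lambda_\mu=D-1$ in degree one, the spectral gap is $D-1$. That is, for smooth real $h$,

$$(D-1)\operatorname{Var}h\leqslant\sum_{i<j}\mathbb E(\partial_{ij}h)^2.\tag{4}$$

**Rotations as measurements.** Each $W\in SO(D)$ defines a real traceless observable on $\mathbb R^{2D}$ with eigenvalues $\pm1$. On the maximally entangled state $\Phi$,

$$A_W=\begin{pmatrix}0&W\\W^T&0\end{pmatrix},\qquad\langle\Phi|A_W\otimes A_{W'}|\Phi\rangle=\frac{\operatorname{tr}(W^TW')}D.\tag{5}$$

We describe our inequalities by finite signed measures $\mathcal M$ on $SO(D)^2$, and write $\mathcal M(f,g)=\int\langle f(W),g(W')\rangle\,\mathrm d\mathcal M$.

To obtain a finite matrix, partition $SO(D)$ into finitely many Borel cells $\Omega_x$ and put $M'_{xy}=\mathcal M(\Omega_x\times\Omega_y)$. A strategy for $M'$ is a piecewise constant strategy for $\mathcal M$, so upper bounds pass to $M'$. Positive semidefiniteness passes to $M'$ for the same reason. Choosing one rotation in each cell and using (5) gives a quantum value that tends to $\int\operatorname{tr}(W^TW')/D\,\mathrm d\mathcal M$ as the cells shrink. We call $M'$ a *discretisation* of $\mathcal M$.

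## III. Lower bounds on $K_G(\mathbb R^d\mapsto\mathsf n)$

**Theorem 1.** *For all integers $d,n\geqslant1$ and every $\mathsf n\in\{n,\mathbb R^n,\mathbb C^n\}$,*

$$K_G(\mathbb C^d\mapsto\mathsf n)\geqslant K_G(\mathbb R^d\mapsto\mathsf n)\geqslant K_G(\infty\mapsto\mathsf n)-27\Big(\frac nd\Big)^{1/7}.$$

Starting from any matrix $M$, we build an inequality on which the strategy (5) nearly attains $\omega_\infty(M)$. We must then convert every competing strategy for the new inequality into a strategy for $M$. Vectors that are optimal for $M$ provide correlated Gaussian matrices, but these are far from rotations. We therefore face two problems.

**Problem 1.** *Which strategies defined on rotations can also be evaluated on Gaussian matrices?*

**Problem 2.** *How can an arbitrary strategy be reduced to one of these?*

We first treat linear functions, which already give explicit inequalities. We then solve Problem 1 for functions that are affine in each of several rotations, and Problem 2 by restricting to random diagonal blocks.

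### A. Linear functions of a random rotation

Linear functions of a Haar rotation are nearly Gaussian, uniformly in their coefficients. The next lemma is a form of the estimates of Meckes [14] and of Chatterjee and Meckes [15]. We include a proof of the version we need. Matrix norms and inner products are those of Frobenius.

**Lemma 1.** *Let $m\geqslant6$ be even and let $X$ be Haar distributed in $SO(m)$. Let $Z$ be an independent $m\times m$ matrix with independent $\mathcal N(0,1/m)$ entries. Let $\ell:\mathbb R^{m\times m}\to\mathbb R^r$ be linear, and let $\Sigma$ be the common covariance of $\ell(X)$ and $\ell(Z)$. There is an $r\times r$ matrix $\Gamma=\Gamma(X)$ with*

$$\mathbb E\Gamma=\Sigma,\qquad\mathbb E\|\Gamma-\Sigma\|\leqslant\frac{4\operatorname{tr}\Sigma}m,$$

*such that every smooth $\Psi:\mathbb R^r\to\mathbb R$ with bounded Hessian satisfies*

$$\mathbb E\Psi(\ell(X))-\mathbb E\Psi(\ell(Z))=\frac12\int_0^1\mathbb E\Big\langle\nabla^2\Psi\big(\sqrt t\,\ell(X)+\sqrt{1-t}\,\ell(Z)\big),\Gamma-\Sigma\Big\rangle\,\mathrm dt.\tag{6}$$

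*Proof.* Put

$$\Gamma=\frac1{m-1}\sum_{i<j}\ell(XE_{ij})\,\ell(XE_{ij})^T.$$

For smooth $h$, the mean of $\Delta(h\circ\ell)$ vanishes. Since $\Delta\ell=-(m-1)\ell$, this reads

$$\mathbb E\langle\nabla h(\ell(X)),\ell(X)\rangle=\mathbb E\langle\nabla^2h(\ell(X)),\Gamma\rangle.$$

Quadratic $h$ give $\mathbb E\Gamma=\Sigma$. Gaussian integration by parts gives the same identity for $Z$, with $\Sigma$ in place of $\Gamma$. Differentiating $\mathbb E\Psi(\sqrt t\,\ell(X)+\sqrt{1-t}\,\ell(Z))$ in $t$ and applying both identities proves (6).

Write $\ell_\alpha(X)=\operatorname{tr}(L_\alpha X)$ and $C_\alpha=L_\alpha X$, so that $\Sigma_{\alpha\alpha}=\|L_\alpha\|^2/m$. For any two real matrices,

$$\sum_{i<j}\operatorname{tr}(CE_{ij})\operatorname{tr}(C'E_{ij})=\operatorname{tr}(CC'^T)-\operatorname{tr}(CC').\tag{7}$$

Hence $(m-1)\Gamma_{\alpha\beta}=\operatorname{tr}(L_\alpha L_\beta^T)-\operatorname{tr}(C_\alpha C_\beta)$, and only the last term is random. We have

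$$\partial_{ij}\operatorname{tr}(C_\alpha C_\beta)=\operatorname{tr}\big((C_\alpha C_\beta+C_\beta C_\alpha)E_{ij}\big).$$

By (7), the squares of these derivatives sum to at most $4\|C_\alpha C_\beta\|^2+4\|C_\beta C_\alpha\|^2$. Fact 1 gives $\mathbb E\|C_\alpha C_\beta\|^2=\mathbb E\|L_\alpha XL_\beta\|^2=m\Sigma_{\alpha\alpha}\Sigma_{\beta\beta}$. It follows from (4) that

$$\operatorname{Var}\Gamma_{\alpha\beta}\leqslant\frac{8m}{(m-1)^3}\Sigma_{\alpha\alpha}\Sigma_{\beta\beta}\leqslant\frac{16}{m^2}\Sigma_{\alpha\alpha}\Sigma_{\beta\beta}.$$

Summing over $\alpha,\beta$ and applying the Cauchy–Schwarz inequality completes the proof. ∎

### B. Gram matrices and their diagonal modifications

A classical source of instances is the Gram matrix of a symmetric configuration, minus a multiple of the identity [7, 16, 17]. To illustrate the method, we take the whole rotation group as the configuration. For $0\leqslant\lambda<1$ and a standard Gaussian variable $z$, let

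$$\beta(\lambda)=\lambda+\max_{0\leqslant\sigma\leqslant1}\big(2\,\mathbb E(\sigma|z|-\lambda)_+-\sigma^2\big).$$

Then $\beta(0)=2/\pi$, and maximising $(1-\lambda)/\beta(\lambda)$ gives the bound $1.6769\ldots$ of Davie and Reeds [16].

**Proposition 1.** *For even $m\geqslant6$,*

$$K_G(\mathbb R^{2m})\geqslant\frac{1-\lambda}{\beta(\lambda)+4/m},\qquad K_G^\succeq(\mathbb R^{2m})\geqslant\frac1{2/\pi+4/m}.$$

*Proof.* Let $\Pi$ be the orthogonal projection of $L^2(SO(m))$ onto the linear functions. Its kernel is $m\operatorname{tr}(X^TX')$. Consider

$$\mathcal M(f,g)=\langle\Pi f,\Pi g\rangle-\lambda\langle f,g\rangle,$$

which is positive semidefinite for $\lambda=0$. The strategy (5) corresponds to $f(X)=g(X)=X/\sqrt m$ and has value $1-\lambda$.

For sign-valued $f$ and $g$, put $u=(f+g)/2$, $\ell=\Pi u$, and $\sigma=\|\ell\|_2\leqslant1$. Then $fg=2|u|-1$ and $\langle\Pi f,\Pi g\rangle\leqslant\sigma^2=2\,\mathbb E[u\ell]-\sigma^2$. Therefore

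$$\mathcal M(f,g)\leqslant\lambda-\sigma^2+2\,\mathbb E(|\ell(X)|-\lambda)_+.$$

If $\sigma=0$, this is at most $\beta(\lambda)$. Otherwise, apply (6) to mollifications of $\Psi(v)=(|v|-\lambda)_+$. Their second derivatives are nonnegative with integral $2$. After averaging over $Z$, the Hessian in (6) thus lies between $0$ and $2/(\sigma\sqrt{2\pi(1-t)})$. Moreover, $\mathbb E(\Gamma-\sigma^2)_+=\frac12\mathbb E|\Gamma-\sigma^2|\leqslant2\sigma^2/m$. This gives

$$\mathbb E\Psi(\ell(X))-\mathbb E\Psi(\sigma z)\leqslant\sqrt{\frac2\pi}\,\frac{2\sigma}m\leqslant\frac2m.$$

Hence $\mathcal M(f,g)\leqslant\beta(\lambda)+4/m$, and we conclude by discretising. ∎

### C. Restricting a strategy to diagonal blocks

To reach $K_G$ itself, we must also control the nonlinear part of a strategy. Let $D=mN$ with $m\geqslant6$ even, and view $H=SO(m)^N$ as the group of block-diagonal rotations in $SO(D)$. From now on, $X=(X_1,\dots,X_N)$ is Haar distributed in $H$, and $Z=(Z_1,\dots,Z_N)$ consists of independent Gaussian matrices as in Lemma 1.

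A function $p$ of $N$ matrices, with values in $\mathbb R^r$, is *multi-affine* if $p=\sum_{J\subset[N]}p_J$, where $p_J$ is linear in each block of $J$ and independent of the other blocks. By Fact 1, the $p_J$ are orthogonal. Their inner products do not change when any of the $X_i$ are replaced by the corresponding $Z_i$. We write

$$I(p)=\sum_J|J|\,\|p_J\|_2^2.$$

The next lemma solves Problem 1. It uses the Lindeberg replacement behind the invariance principle of [18]. Because Lemma 1 is uniform over linear functions, we need no hypercontractivity and incur no loss exponential in the degree.

**Lemma 2.** *For multi-affine $p$ and a nonempty closed convex set $\mathcal A\subset\mathbb R^r$,*

$$\mathbb E\operatorname{dist}(p(Z),\mathcal A)^2\leqslant\mathbb E\operatorname{dist}(p(X),\mathcal A)^2+\frac{4\sqrt r}m\,I(p).$$

*Proof.* The function $\Psi=\operatorname{dist}(\cdot,\mathcal A)^2$ has a $2$-Lipschitz gradient. It is therefore a uniform limit of smooth functions whose Hessians have Frobenius norm at most $2\sqrt r$. By Lemma 1, for every $v\in\mathbb R^r$ and linear $\ell$,

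$$\big|\mathbb E\Psi(v+\ell(X_i))-\mathbb E\Psi(v+\ell(Z_i))\big|\leqslant\frac{4\sqrt r}m\,\mathbb E|\ell(X_i)|^2.$$

Replace the blocks one at a time. At step $i$, conditionally on the other blocks, $p$ has the form $v+\ell(X_i)$. The average of $\mathbb E|\ell(X_i)|^2$ over the other blocks is $\sum_{J\ni i}\|p_J\|_2^2$. Summing over $i$ gives the claim. ∎

We now solve Problem 2. For $s>0$, let $R$ be a random rotation distributed according to the heat kernel, so that $\mathbb Ef(WR)=(\mathrm e^{s\Delta/(D-1)}f)(W)$. In particular, $\mathbb ER=\mathrm e^{-s}\mathbb 1$. Let $U,V$ be independent and Haar distributed in $SO(D)$. Given a measurable $f:SO(D)\to B^r$, define on $H$ the function

$$\tilde f(X)=\mathbb E_Rf(UXVR),$$

and let $p^f$ be its orthogonal projection onto the multi-affine functions. Both depend on $U$ and $V$.

**Lemma 3.** *We have*

$$\mathbb E_{U,V}\|\tilde f-p^f\|_2^2\leqslant\frac1{Ns^2},\qquad\mathbb E_{U,V}\,I(p^f)\leqslant\frac1{2s}.$$

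*Proof.* Let $f=\sum_\mu f_\mu$ and $F=\mathrm e^{s\Delta/(D-1)}f=\sum_\mu F_\mu$ be the Peter–Weyl decompositions. By (3), for $\mu$ of degree $k$,

$$\|F_\mu\|_2^2\leqslant\mathrm e^{-sk}\|f_\mu\|_2^2,\qquad\text{and}\qquad\sum_\mu\|f_\mu\|_2^2\leqslant1.\tag{8}$$

The rotation $W=UXV$ is Haar distributed and independent of $V$. For fixed $Y\in H$, Schur's lemma therefore gives

$$\mathbb E\langle\tilde f(X),\tilde f(XY)\rangle=\mathbb E\langle F(W),F(WV^{-1}YV)\rangle=\sum_\mu\|F_\mu\|_2^2\,\frac{\chi_\mu(Y)}{\dim V_\mu},$$

where $\chi_\mu$ is the character of $V_\mu$. Let $\nu$ be an irreducible representation of $H$, and let $\tilde f_\nu$ be the corresponding component of $\tilde f$. Integrating against $(\dim\nu)\overline{\chi_\nu(Y)}$ yields

$$\mathbb E_{U,V}\|\tilde f_\nu\|_2^2=\sum_\mu\|F_\mu\|_2^2\,w_\mu(\nu),\tag{9}$$

where $w_\mu(\nu)$ is the fraction of the dimension of $V_\mu$ occupied by copies of $\nu$.

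Let $\nu_J$ be the tensor product of the standard representations of the blocks in $J$. The multi-affine functions are spanned by the matrix coefficients of the $\nu_J$. We claim that, for $\mu$ of degree $k$,

$$w_\mu(\nu_J)=0\ \text{ if }|J|>k,\qquad\sum_Jw_\mu(\nu_J)\geqslant1-\frac{k^2}N.\tag{10}$$

Embed $V_\mu$ in the traceless tensors of $(\mathbb C^D)^{\otimes k}$. Split the tensor space according to the block in which each factor lies. Each summand involves at most $k$ blocks, which proves the first assertion.

Let $\rho$ be the orthogonal projection onto $V_\mu$, divided by $\dim V_\mu$. In the state $\rho$, measure the block of each tensor factor. A summand with $k$ distinct blocks is a copy of some $\nu_J$. Hence $\sum_Jw_\mu(\nu_J)$ is at least the probability that the $k$ outcomes are distinct.

The marginal of $\rho$ on any two factors is $SO(D)$-invariant and supported on traceless tensors. By Fact 3, its eigenvalues are at most $2/(D(D-1))$. The subspace on which the two blocks coincide has dimension $Nm^2=Dm$. The probability of some coincidence is thus at most

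$$\binom k2\frac{2m}{D-1}\leqslant\frac{k^2}N\qquad\text{for }k\leqslant D.$$

For $k>D$ the second assertion of (10) is trivial, so the claim holds.

By (8), (9), and (10), the two expectations in the lemma are bounded by $\sup_kk^2\mathrm e^{-sk}/N$ and $\sup_kk\,\mathrm e^{-sk}$. These are at most $4/(\mathrm e^2Ns^2)$ and $1/(\mathrm es)$, respectively. ∎

### D. Transferring an arbitrary matrix

The construction below follows the pattern by which Raghavendra and Steurer [19] turn a Grothendieck instance into a test on the hypercube. On the hypercube, classical players pass such a test by reading one coordinate. Here the coordinates are blocks in a basis hidden from the players. This rules out reading a coordinate but leaves the quantum strategy (5) available.

**Proposition 2.** *Let $\omega_\infty(M)=1$, $r\geqslant1$, and $0<s\leqslant1/2$. Let $N\geqslant s^{-4}$ be an integer and let $m\geqslant2\sqrt r\,s^{-3}$ be even. There is a finite matrix $M'$ with the following properties.*

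- *Measurements of the form (5) in dimension $2mN$ give $M'$ a value greater than $1-2s$.*
- *For all nonempty compact convex sets $\mathcal A,\mathcal B\subset B^r$,*

$$\omega(M';\mathcal A,\mathcal B)\leqslant\omega(M;\mathcal A,\mathcal B)+4s.$$

*Proof.* Choose unit vectors $a_x,b_y$ attaining $\omega_\infty(M)$, and put $t_{xy}=\langle a_x,b_y\rangle$. We will use that, for vectors in any real Hilbert space,

$$\Big|\sum_{x,y}M_{xy}\langle u_x,v_y\rangle\Big|\leqslant\max_x\|u_x\|\,\max_y\|v_y\|.\tag{11}$$

*The inequality.* Let $S_{xy}=\operatorname{diag}(\xi_1\mathbb 1_m,\dots,\xi_N\mathbb 1_m)$, where the $\xi_i$ are independent signs with mean $t_{xy}$. As $m$ is even, $S_{xy}\in H$. Take $U,V,R$ as above and a copy $R'$ of $R$, with all these random matrices independent. Define

$$\mathcal M(f,g)=\sum_{x,y}M_{xy}\,\mathbb E\big\langle f(UVR),\,g(US_{xy}VR')\big\rangle.$$

The strategy (5) has value

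$$\sum_{x,y}M_{xy}\,\frac{\mathbb E\operatorname{tr}(R^TV^TS_{xy}VR')}D=\mathrm e^{-2s}\sum_{x,y}M_{xy}t_{xy}=\mathrm e^{-2s}>1-2s.$$

Let $M'$ be a discretisation fine enough to preserve this strict inequality. It remains to bound $\mathcal M(f,g)$ when $f$ takes values in $\mathcal A$ and $g$ in $\mathcal B$.

*Reduction to multi-affine functions.* Define $(Th)(X)=\sum_{x,y}M_{xy}\mathbb Eh(XS_{xy})$ on $L^2(H)$. Since $UX$ has the same law as $U$,

$$\mathcal M(f,g)=\mathbb E_{U,V}\langle\tilde f,T\tilde g\rangle.$$

A function that is odd in the blocks of $J$ and even in the others is an eigenfunction of $T$. Its eigenvalue is $c_{|J|}$, where

$$c_j=\sum_{x,y}M_{xy}t_{xy}^j=\sum_{x,y}M_{xy}\langle a_x^{\otimes j},b_y^{\otimes j}\rangle.$$

By (11), $|c_j|\leqslant1$. These parity subspaces are orthogonal and span $L^2(H)$. Thus $T$ is a self-adjoint contraction, and it preserves the multi-affine functions. Consequently,

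$$\langle\tilde f,T\tilde g\rangle\leqslant\langle p^f,Tp^g\rangle+\|\tilde f-p^f\|_2\,\|\tilde g-p^g\|_2.\tag{12}$$

By Lemma 3 and the Cauchy–Schwarz inequality, the last term has mean at most $1/(Ns^2)\leqslant s^2$.

*Return to $M$.* Fix $U,V$. Take independent copies $Z^{(l)}$ of $Z$, one for each coordinate of the vectors $a_x,b_y$, and put

$$Z^x=\sum_la_{x,l}Z^{(l)},\qquad Z'^y=\sum_lb_{y,l}Z^{(l)}.$$

Each has the law of $Z$. Corresponding entries of $Z^x$ and $Z'^y$ have correlation $t_{xy}$, and entries in different positions are independent. Hence

$$\langle p^f,Tp^g\rangle=\sum_Jc_{|J|}\langle p^f_J,p^g_J\rangle=\sum_{x,y}M_{xy}\,\mathbb E\langle p^f(Z^x),p^g(Z'^y)\rangle.$$

Let $\hat a_x$ be the point of $\mathcal A$ nearest to $p^f(Z^x)$, and let $\hat b_y$ be the point of $\mathcal B$ nearest to $p^g(Z'^y)$. For each outcome of the Gaussian matrices, these points form a strategy for $M$. Put

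$$\eta_f^2=\mathbb E_Z\operatorname{dist}(p^f(Z),\mathcal A)^2,\qquad\eta_g^2=\mathbb E_Z\operatorname{dist}(p^g(Z),\mathcal B)^2.$$

Omitting the arguments, write

$$\langle p^f,p^g\rangle=\langle\hat a_x,\hat b_y\rangle+\langle p^f-\hat a_x,p^g\rangle+\langle\hat a_x,p^g-\hat b_y\rangle.$$

We have $|\hat a_x|\leqslant1$ and $\|p^g\|_2\leqslant\|\tilde g\|_2\leqslant1$. Applying (11) to the last two terms, in the Hilbert space of random vectors, gives

$$\langle p^f,Tp^g\rangle\leqslant\omega(M;\mathcal A,\mathcal B)+\eta_f+\eta_g.\tag{13}$$

*The rounding error.* By convexity, $\tilde f$ takes values in $\mathcal A$. Thus $\operatorname{dist}(p^f(X),\mathcal A)\leqslant|p^f(X)-\tilde f(X)|$, and Lemmas 2 and 3 give

$$\mathbb E_{U,V}\,\eta_f^2\leqslant\frac1{Ns^2}+\frac{2\sqrt r}{ms}\leqslant2s^2.$$

The same bound holds for $\eta_g$. Averaging (12) and (13), we obtain

$$\mathcal M(f,g)\leqslant\omega(M;\mathcal A,\mathcal B)+2\sqrt2\,s+s^2\leqslant\omega(M;\mathcal A,\mathcal B)+4s.\qquad∎$$

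*Proof of Theorem 1.* The first inequality holds because real strategies are complex strategies. For the second, put $s=(8n/d)^{1/7}$, so that $20s\leqslant27(n/d)^{1/7}$. If $s>1/2$, the claimed lower bound is negative and there is nothing to prove.

Otherwise, take $r=2n^2$ and the smallest $m,N$ allowed by Proposition 2. Then $m\leqslant\frac94\sqrt r\,s^{-3}$ and $N\leqslant\frac{17}{16}s^{-4}$, so $2mN\leqslant8ns^{-7}=d$. For any $M$ with $\omega_\infty(M)=1$, the proposition provides $M'$ with $\omega_{\mathbb R^d}(M')>1-2s$.

We also have $\omega_{\mathsf n}(M')\leqslant\omega_{\mathsf n}(M)+4s$. For $\mathsf n=n$, this follows by taking $\mathcal A=\mathcal B=B^n\subset B^r$. For $\mathsf n=\mathbb F^n$, fix a state $\psi$ that is optimal for $M'$, and take

$$\mathcal A=\{(A\otimes\mathbb 1)\psi\},\qquad\mathcal B=\{(\mathbb 1\otimes B)\psi\},$$

with $A,B$ ranging over the self-adjoint contractions. These are compact convex subsets of the unit ball of $\mathbb F^n\otimes\mathbb F^n$, a real Euclidean space of dimension at most $r$. The real inner product of their elements is $\langle\psi|A\otimes B|\psi\rangle$. Hence $\omega(M';\mathcal A,\mathcal B)=\omega_{\mathsf n}(M')$ and $\omega(M;\mathcal A,\mathcal B)\leqslant\omega_{\mathsf n}(M)$, as required.

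With $\kappa=1/\omega_{\mathsf n}(M)<2$, we conclude that

$$K_G(\mathbb R^d\mapsto\mathsf n)\geqslant\frac{\kappa(1-2s)}{1+4s\kappa}\geqslant\kappa(1-2s-4s\kappa)\geqslant\kappa-20s.$$

The supremum of $\kappa$ over $M$ is $K_G(\infty\mapsto\mathsf n)$. ∎

## IV. Upper bounds on $K_G(\mathbb C^d\mapsto\mathsf n)$

### A. Reducing the order from quadratic to linear

The upper bound in (1) comes from regarding $(A_x\otimes\mathbb 1)\psi$ and $(\mathbb 1\otimes B_y)\psi$ as vectors in $\mathbb R^{2d^2}$ [5, 6, 20]. One randomly chosen row of each observable turns out to be enough.

**Proposition 3.** *For every $M$, we have $\omega_{\mathbb R^d}(M)\leqslant\omega_d(M)$ and $\omega_{\mathbb C^d}(M)\leqslant\omega_{2d-1}(M)$.*

*Proof.* Write $\psi=\sum_k\alpha_k|kk\rangle$ in Schmidt form. Put $\theta_{kl}=2\alpha_k\alpha_l/(\alpha_k^2+\alpha_l^2)\in[0,1]$, with $\theta_{kl}=0$ if both coefficients vanish. For self-adjoint $A$ and $B$, the quantity $\operatorname{Re}(A_{kl}B_{kl})$ is symmetric in $k,l$. Therefore

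$$\langle\psi|A\otimes B|\psi\rangle=\sum_{k,l}\alpha_k\alpha_l\operatorname{Re}(A_{kl}B_{kl})=\sum_k\alpha_k^2\sum_l\theta_{kl}\operatorname{Re}(A_{kl}B_{kl}).$$

The inner sum is the real inner product of $(\theta_{kl}A_{kl})_l$ and $(\overline{B_{kl}})_l$. For contractions, both vectors have norm at most one. Their $k$th coordinates are real, so they lie in a real space of dimension $2d-1$, or $d$ in the real case. As $\sum_k\alpha_k^2=1$, the correlation is a convex combination of correlations of this rank. ∎

For $d=2$, this recovers the ranks two and three of real and complex qubits [21]. Together with Theorem 1, it proves (2).

### B. The exact rate for positive semidefinite matrices

For positive semidefinite matrices, the finite-order constants are known [22, Theorem 4.1.3]. With $\Gamma$ now denoting the gamma function,

$$K_G^\succeq(d)=\frac\pi2\gamma(d),\qquad\gamma(d)=\frac2d\left(\frac{\Gamma(\frac{d+1}2)}{\Gamma(\frac d2)}\right)^2=1-\frac1{2d}+O(d^{-2}).$$

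**Theorem 2.** *For $d\geqslant12$,*

$$\frac\pi2-\frac{2\pi^2}{d-3}\leqslant K_G^\succeq(\mathbb R^d)\leqslant K_G^\succeq(\mathbb C^d)\leqslant\frac\pi2\gamma(2d-1)=\frac\pi2-\frac\pi{8d}+O(d^{-2}).$$

*Proof.* Proposition 1 gives the lower bound $\pi/2-\pi^2/m$, where we take $m=2\lfloor d/4\rfloor\geqslant(d-3)/2$. The upper bound follows from Proposition 3. ∎

Within this class, $\log_2(1/\varepsilon)+O(1)$ qubits per party are thus necessary and sufficient to reach $\pi/2-\varepsilon$. Tsirelson's strategies on $q$ qubits have rank at most $2q+1$, so they need $q=\Theta(1/\varepsilon)$.

### C. Implications for Bell nonlocality

**Entanglement and the choice of field.** By Theorem 1, a violation of $K_G-\varepsilon$ is possible with $7\log_2(1/\varepsilon)+O(1)$ ebits and real projective measurements. The largest violations achievable by real and complex systems of the same dimension differ by at most $27d^{-1/7}$.

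**Generalised constants.** Theorem 1 and Proposition 3 give

$$0\leqslant K_G(d\mapsto n)-K_G(\mathbb R^d\mapsto n)\leqslant27(n/d)^{1/7}.$$

Real qubits correspond to $n=2$ [21]. Up to this error, the interpretation of $K_G(d\mapsto2)$ proposed in [7] therefore holds in Hilbert space dimension $d$, where Tsirelson's construction would use $2^{\lfloor d/2\rfloor}$.

**Dimension witnesses.** Ostrev and Vidick [12, Theorem 1] exhibit inequalities for which a fraction $1-\varepsilon$ of the optimum requires entanglement entropy $\Omega(\varepsilon^{-1/5})$. Hence $K_G(\infty\mapsto\mathbb C^{2^q})-1=\Omega(q^{-5})$. For $q'=q+\lceil42\log_2q\rceil$, the error in Theorem 1 is at most $27q^{-6}$, so

$$K_G(\mathbb C^{2^{q'}}\mapsto\mathbb C^{2^q})-1=\big(1-O(1/q)\big)\Big(K_G(\infty\mapsto\mathbb C^{2^q})-1\Big).$$

Logarithmically many additional qubits thus give almost the whole maximal advantage of unrestricted quantum mechanics over $q$ qubits.

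**Noise robustness.** Mix the maximally entangled state of dimension $d$, taken with weight $v$, with white noise. Let $v_d$ be the largest $v$ for which traceless observables violate no correlation inequality. Then

$$\frac1{K_G(2d-1)}\leqslant v_d\leqslant\frac1{K_G}+O(d^{-1/7}).$$

Indeed, the noise multiplies these correlations by $v$, so the lower bound follows from Proposition 3. For the upper bound, repeat the proof of Theorem 1 with $n=1$ and $N=\lfloor d/(2m)\rfloor$, and extend the observables (5) by zero. They remain traceless, and the extension multiplies the correlations by $2mN/d\geqslant1-s^4$.

## V. Discussion

We showed that the largest violation of a correlation Bell inequality converges to $K_G$ at least polynomially fast in the local dimension, and that the same holds against competitors of bounded rank or dimension. This is compatible with the lower bounds of [11, 12], because our procedure changes the inequality. It applies to every matrix, so any future lower bound on $K_G$ carries over to polynomial dimension.

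We do not expect the exponent $1/7$ to be optimal, and Theorem 2 suggests that the true rate is $1/d$. For general matrices we have not proved a matching lower bound on $K_G-K_G(\mathbb C^d)$. By Proposition 3, a polynomial lower bound on $K_G-K_G(d)$ would suffice to show that logarithmically many qubits are also necessary.

Our constants are too large to improve the numerical records in small dimensions, and we have not tried to limit the number of settings. Finite symmetric sets of rotations may nevertheless be useful starting points for the separation method of [7], in place of line packings. Already for qutrits, it would be interesting to locate $K_G(\mathbb C^3)$ between $K_G(3)$ and $K_G(5)$.
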